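\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf How Much Does Nonnegativity Tighten the Spectral Relaxation of Graph Cuts?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

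\begin{abstract}
The semidefinite relaxation of ratio cuts and normalized cuts studied by Ling and Strohmer is, in effect, the spectral relaxation with one extra constraint: the matrix variable must be entrywise nonnegative. This constraint is responsible for exact recovery on well-clustered graphs. We ask how far it can raise the optimal value on an arbitrary graph. We prove that for every weighted graph and every number $k$ of clusters, the semidefinite value is at most $20$ times the sum of the $k$ smallest Laplacian eigenvalues. The constant cannot be lowered below $\pi^2/4$, and for vertex-transitive graphs the best constant is exactly $2$. If one requires a nonnegative factorization instead of nonnegative entries, the largest possible gain is $\Theta(\log k)$. The upper bounds come from a geometric fact: every isotropic set of vectors in $\RR^k$ has a Lipschitz image, with a dimension-free constant, whose Gram matrix is doubly stochastic with trace exactly $k$.
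\end{abstract}

\section{Introduction}

Many clustering methods encode the data in a weighted graph and then look for $k$ groups of vertices with small ratio cut or normalized cut~\cite{ShiM00,Von07}. Both objectives are hard to minimize, so they are relaxed. The spectral relaxation keeps only the fact that a partition defines an orthogonal projection of rank $k$. Its value is the sum $\Lambda_k$ of the $k$ smallest eigenvalues of the graph Laplacian.

The projection defined by a partition also has nonnegative entries. Keeping this information leads to a semidefinite program (SDP), versions of which go back to Xing and Jordan~\cite{XingJ03} and to Peng and Wei~\cite{PengW07}. Ling and Strohmer~\cite{LS} singled out nonnegativity as the essential difference between the two relaxations. They proved that the SDP returns a planted partition exactly under a spectral proximity condition, which compares the degrees across clusters with the algebraic connectivity inside them. Boedihardjo, Deng and Strohmer~\cite{BDS} then found the best constant with which this condition certifies an optimal ratio cut. These theorems concern graphs with a pronounced cluster structure. For other graphs there is experimental evidence~\cite{XingJ03} that the SDP improves the lower bound, but to our knowledge the size of the improvement has not been determined.

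A related line of work bounds the combinatorial optimum by eigenvalues. Higher-order Cheeger inequalities~\cite{LOT,LRTV}, recently brought to their sharp form by Li~\cite{Li} (who reports an independent proof by Lau), bound the optimal normalized cut, and hence the SDP value, by $O(k\sqrt{\lambda_k\log k})$. Because of the square root, this does not control the ratio of the SDP value to $\Lambda_k$. Functional versions of these inequalities avoid the square root. They give $k$ disjointly supported functions with small Rayleigh quotients, at a loss that grows with $k$, and the resulting matrix need not satisfy the row-sum constraint of the SDP.

\vskip0.25cm
This leaves a basic question. The SDP has about $N^2/2$ sign constraints on a graph with $N$ vertices. By how large a factor can they improve on the eigenvalue bound?

We show that the factor never exceeds $20$. There is no assumption on the graph, no eigengap, and no dependence on $k$, and the number of eigenvalues equals the number of clusters. Thus on each individual graph the two relaxations have the same integrality gap up to a constant. We also answer the question for the completely positive relaxation, which underlies clustering by symmetric nonnegative factorization~\cite{ZassS05}. There the largest gain is of order $\log k$. In particular, the constant-factor bound cannot be proved by assembling a feasible matrix from nonnegative test functions.

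Our starting point is tensor squaring, a standard way to make inner products nonnegative; see~\cite{BRS} for its use in connection with graph spectra. By itself it does not give the right row sums, and the difficulty is to correct them without losing any trace. We do this with a self-consistent Cauchy kernel, which can be viewed as an additive analog of Sinkhorn scaling~\cite{Sinkhorn}. For the completely positive relaxation we also use two ideas from~\cite{LOT}: a spectral embedding cannot concentrate near one direction, and the hypercube obstructs localization.

\subsection{Organization of the paper}
Section~\ref{s:cuts} sets up the relaxations, and Section~\ref{s:main} states the main theorems. Section~\ref{s:examples} tests them on hypercubes and barbells and poses an open problem. The proofs are collected in Section~\ref{s:proofs}.

\subsection{Notation}
We write $\|\cdot\|$ for the norm of a vector in a Hilbert space and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\lag Y,Z\rag=\Tr(Y^\top Z)$. The relations $\succeq$ and $\geq$ are the semidefinite and entrywise orders, and $\lambda_l(Z)$ is the $l$-th smallest eigenvalue. A matrix is \emph{completely positive} if it is the Gram matrix of vectors with nonnegative coordinates. Such matrices form a closed convex cone, which therefore contains the Gram matrices of nonnegative $L^2$ functions. The total mass of a measure $\alpha$ is $|\alpha|$, the unit sphere of $\RR^n$ is $\Sph^{n-1}$, and $t_+=\max\{t,0\}$. Logarithms are natural.

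\section{Graph cuts and their relaxations}\label{s:cuts}

\subsection{Spectral, semidefinite and completely positive relaxations}
Let $W=(w_{ij})$ be a symmetric nonnegative $N\times N$ matrix with degrees $d_i=\sum_jw_{ij}$ and Laplacian $L=\diag(d_1,\dots,d_N)-W$. Fix $2\leq k\leq N$. Give each vertex a mass $m_i>0$, and let
\[
\OPT_k:=\min\sum_{l=1}^k\frac{\cut(\Gamma_l,\Gamma_l^c)}{\sum_{i\in\Gamma_l}m_i},\qquad \cut(\Gamma,\Gamma^c):=\sum_{i\in\Gamma,\,j\notin\Gamma}w_{ij},
\]
where the minimum is over partitions into $k$ nonempty sets. The choice $m_i=1$ gives the ratio cut, and $m_i=d_i$ gives the normalized cut. Put
\[
\varphi:=(\sqrt{m_i})_{i=1}^N,\qquad A:=\diag(\varphi)^{-1}L\diag(\varphi)^{-1},\qquad \Lambda_k:=\sum_{l=1}^k\lambda_l(A).
\]
The programs RatioCut-SDP and NCut-SDP of~\cite{LS} are the corresponding instances of
\begin{equation}\label{prog:sdp}
\SDP_k:=\min\ \lag A,Z\rag\quad\text{s.t.}\quad Z\succeq0,\quad Z\geq0,\quad \Tr(Z)=k,\quad Z\varphi=\varphi.
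\end{equation}
We use two variants. In $\SDP_k^{\leq}$ the last constraint is weakened to $Z\varphi\leq\varphi$, which corresponds to allowing unclustered vertices. In $\CP_k$ we add to~\eqref{prog:sdp} the requirement that $Z$ be completely positive. A nonnegative matrix with $Z\varphi\leq\varphi$ has spectral radius at most $1$, so Ky Fan's principle gives the first inequality in
\[
\Lambda_k\leq\SDP_k^{\leq}\leq\SDP_k\leq\CP_k\leq\OPT_k .
\]
The others follow from inclusions of feasible sets.

\subsection{The relaxations as embeddings}
Let $U\in\RR^{N\times k}$ consist of orthonormal eigenvectors for $\lambda_1(A),\dots,\lambda_k(A)$, the first being $\varphi/\|\varphi\|$. Let $F_i\in\RR^k$ be the $i$-th row of $U$ divided by $\sqrt{m_i}$. These vectors are nonzero, and
\begin{equation}\label{eq:F}
\sum_im_iF_iF_i^\top=I_k,\qquad \Lambda_k=\sum_{i<j}w_{ij}\|F_i-F_j\|^2 .
\end{equation}
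Similarly, the matrix $Z_{ij}=\sqrt{m_im_j}\lag v_i,v_j\rag$ is feasible for~\eqref{prog:sdp} precisely when
\begin{equation}\label{eq:v}
\lag v_i,v_j\rag\geq0,\qquad \sum_jm_j\lag v_i,v_j\rag=1,\qquad \sum_im_i\|v_i\|^2=k,
\end{equation}
and its cost is $\sum_{i<j}w_{ij}\|v_i-v_j\|^2$. We call the last two sums in~\eqref{eq:v} the \emph{row sums} and the \emph{trace} of the family $\{v_i\}$.

\section{Comparison of the relaxations and main results}\label{s:main}

\subsection{Main theorems}
The following two theorems hold for all weights, all masses and all $2\leq k\leq N$.

\begin{theorem}[{\bf Nonnegative entries}]\label{thm:main}
We have $\SDP_k\leq20\,\Lambda_k$ and $\SDP_k^{\leq}\leq4\,\Lambda_k$.
\end{theorem}

\begin{theorem}[{\bf Nonnegative factors}]\label{thm:cp}
There is an absolute constant $C$ such that $\CP_k\leq C(\log k)\,\Lambda_k$.
\end{theorem}

It matters that the same $k$ appears on both sides. On a graph with $k$ good clusters, $\lambda_{k+1}(A)$ can be arbitrarily large compared with $\Lambda_k$. A construction that loses even a small amount of trace therefore cannot be repaired by using one more eigenvector.

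Theorem~\ref{thm:main} supplies a necessary condition to set beside the sufficient condition of~\cite{LS}: the SDP can have a partition as a minimizer only if $\OPT_k\leq20\Lambda_k$. For example, unweighted planar graphs of maximum degree $\Delta$ satisfy $\lambda_k(L)\leq C_\Delta k/N$, with $C_\Delta$ depending only on $\Delta$~\cite{KLPT}. If $\{\Gamma_l\}$ solves RatioCut-SDP on such a graph, then Cauchy--Schwarz gives
\[
\Big(\sum_{l=1}^k\sqrt{\cut(\Gamma_l,\Gamma_l^c)}\Big)^2\leq N\cdot\OPT_k\leq20C_\Delta k^2 .
\]
So at least half of the clusters have at most $80C_\Delta$ boundary edges, however large they are.

\subsection{A Lipschitz map into the feasible set}
The feasible points that we construct depend on the graph only through its spectral embedding, and they control every pair of vertices. By~\eqref{eq:F} and~\eqref{eq:v}, Theorems~\ref{thm:main} and~\ref{thm:cp} follow from the next statement upon multiplying by $w_{ij}$ and summing.

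\begin{theorem}[{\bf Doubly stochastic images of isotropic vectors}]\label{thm:lip}
Let $k\geq2$, let $m_i>0$, and let $F_1,\dots,F_N\in\RR^k\setminus\{0\}$ satisfy $\sum_im_iF_iF_i^\top=I_k$.
\begin{enumerate}
\item[(a)] There are vectors $v_i$ satisfying~\eqref{eq:v} with $\|v_i-v_j\|^2\leq20\|F_i-F_j\|^2$ for all $i,j$.
\item[(b)] If the row sums need only be at most $1$, the factor $20$ can be replaced by $4$.
\item[(c)] If the factor $20$ is replaced by $C\log k$, the $v_i$ can be given nonnegative coordinates.
\end{enumerate}
\end{theorem}

Here is the idea. For any positive numbers $\rho_i$, which we call rates, the matrix
\[
K_{ij}=\frac{2\lag F_i,F_j\rag^2}{\rho_i+\rho_j}
\]
is positive semidefinite and nonnegative. Suppose the rates could be chosen so that $\sum_jm_jK_{ij}=1$ for all $i$. By symmetry,
\[
\sum_im_i\rho_i=\sum_{i,j}m_im_jK_{ij}\frac{\rho_i+\rho_j}{2}=\sum_{i,j}m_im_j\lag F_i,F_j\rag^2=k .
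\]
Cauchy--Schwarz would then show that the trace $\sum_im_i\|F_i\|^4/\rho_i$ is at least $k$. To get a Lipschitz bound we must keep $\rho_i$ comparable to $\|F_i\|^2$, so we let some rows fall short of $1$ by an amount that the surplus in trace pays for. This gives (b). For (a), we complete the short rows by adding multiples of one common vector, and use one extra coordinate to restore the trace.

\section{Near-optimality of the comparison bounds}\label{s:examples}

In this section $m_i=1$. The results apply to normalized cuts as well, since adding loops makes a graph regular without changing $L$.

\subsection{Vertex-transitive graphs and the hypercube}
Symmetry removes the difficulty with the row sums. This covers, for instance, a circle of equispaced points with a radial kernel.

\begin{theorem}\label{thm:transitive}
If the weighted graph is vertex-transitive, then $\SDP_k\leq2\Lambda_k$ for every $k$.
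\end{theorem}

\begin{theorem}\label{thm:cube}
For the hypercube $\{-1,1\}^d$ and $k=d+1$,
\[
\Lambda_k=2d,\qquad 4d-4\sqrt d\leq\SDP_k\leq4d,\qquad \CP_k\geq k\log k .
\]
\end{theorem}

Hence the constant in Theorem~\ref{thm:transitive} is optimal. Together with Theorem~\ref{thm:cp}, the example also shows that the suprema over all graphs of $\CP_k/\Lambda_k$ and of $\CP_k/\SDP_k$ are both $\Theta(\log k)$.

\subsection{Two clusters joined by a path, and an open problem}
The factor $2$ fails for general graphs, even when $k=2$.

\begin{theorem}\label{thm:barbell}
Fix $k,\ell\geq2$. Join two cliques of size $n$ by a path with $\ell$ edges, and add $k-2$ isolated vertices. Then
\[
\liminf_{n\to\infty}\frac{\SDP_k^{\leq}}{\Lambda_k}\geq\ell^2\sin^2\Big(\frac{\pi}{2\ell}\Big).
\]
\end{theorem}

The right-hand side tends to $\pi^2/4$ as $\ell\to\infty$. So for each $k\geq2$, the worst-case ratio to $\Lambda_k$ lies in $[\pi^2/4,20]$ for $\SDP_k$ and in $[\pi^2/4,4]$ for $\SDP_k^{\leq}$. We have not determined either constant exactly.

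\begin{open}
Does $\SDP_k\leq\frac{\pi^2}{4}\Lambda_k$ hold for every graph and every $k$?
\end{open}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm:lip}}
We use the following classical result~\cite{Fan52,Glicksberg52}.

\begin{theorem}[{\bf Kakutani--Fan--Glicksberg}]\label{thm:kfg}
Let $\mathcal K$ be a nonempty compact convex subset of a locally convex Hausdorff space. Suppose that $\mathcal T$ assigns a nonempty convex subset of $\mathcal K$ to each point of $\mathcal K$ and has closed graph. Then $x\in\mathcal T(x)$ for some $x\in\mathcal K$.
\end{theorem}

\subsubsection{Notation and preliminaries}
Put $M:=\sum_im_i$. It is enough to construct vectors with trace $t\geq k$. In part (b) we can then scale them down. In parts (a) and (c) we make the replacement
\begin{equation}\label{eq:reduce}
v_i\ \longmapsto\ \Big(\sqrt s\,v_i,\ \sqrt{(1-s)/M}\Big),\qquad s=\frac{k-1}{t-1},
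\end{equation}
which gives trace $k$, preserves the row sums and the sign conditions, and increases no distance.

Let $n\geq2$ and $\mathcal H:=L^2((0,\infty);\RR^{n\times n})$, with the Frobenius inner product on the values. For $g\in\RR^n$ and $\rho>0$ define $\Phi(g,\rho)\in\mathcal H$ by
\[
\Phi(g,\rho)(s):=\sqrt2\,e^{-\rho s}gg^\top,\qquad\text{so that}\qquad
\lag\Phi(g,\rho),\Phi(g',\rho')\rag=\frac{2\lag g,g'\rag^2}{\rho+\rho'} .
\]
Fix $\gamma\in\{1,2\}$, a compact interval $J\subset(0,\infty)$, and a nonzero positive measure $\sigma$ on pairs $(\tau,\xi)\in J\times\Sph^{n-1}$ such that
\begin{equation}\label{eq:sigma}
\int\xi\xi^\top d\sigma\preceq\gamma I_n .
\end{equation}
The measure will be chosen in Section~\ref{ss:fixed}. Define
\[
S:=\int\Phi(\xi,\tau)\,d\sigma,\qquad
B(\rho):=\int\frac{2\rho}{\rho+\tau}\,\xi\xi^\top d\sigma,\qquad
\kappa:=\sup_{\rho>0}\frac{\|B(\rho)\|}{\sqrt\rho}>0 .
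\]
Then $0\preceq B(\rho)\preceq2\gamma I_n$ and
\begin{equation}\label{eq:PhiS}
\lag\Phi(g,\rho),S\rag=g^\top B(\rho)g/\rho .
\end{equation}
For a unit vector $u$ and $\rho>0$ we abbreviate
\begin{equation}\label{eq:bpq}
b:=u^\top B(\rho)u,\qquad p:=B(\rho)u-bu,\qquad q:=\rho\,u^\top B'(\rho)u .
\end{equation}
Note that $p\perp u$.

\begin{lemma}\label{lem:B}
The following statements hold.
\begin{enumerate}
\item[(i)] $0\leq q\leq b-(b^2+\|p\|^2)/(2\gamma)$.
\item[(ii)] $\|p\|^2+q^2\leq\frac{43}{64}\kappa^2\rho$.
\item[(iii)] The supremum defining $\kappa$ is attained in $J$, and every maximizer $\rho$ satisfies $\kappa\sqrt\rho\leq\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=2\rho/(\rho+\tau)$. Then $\rho\,\partial_\rho\beta=2\rho\tau/(\rho+\tau)^2=\beta-\beta^2/2$. Hence $q\geq0$ and $\int\beta^2\lag u,\xi\rag^2d\sigma=2(b-q)$. For every unit vector $u'$, Cauchy--Schwarz and~\eqref{eq:sigma} give $\lag u',B(\rho)u\rag^2\leq2\gamma(b-q)$. Since $\|B(\rho)u\|^2=b^2+\|p\|^2$, this proves (i).

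The vector $p$ is the component of $(B(\rho)-\frac12\|B(\rho)\|I_n)u$ orthogonal to $u$. As $B(\rho)\succeq0$, we get $\|p\|^2\leq\frac14\|B(\rho)\|^2\leq\frac14\kappa^2\rho$. Next, the inequality
\[
\frac{2\rho\tau}{(\rho+\tau)^2}\leq\frac38\cdot\frac{6\rho}{3\rho+\tau}
\]
is equivalent to $(3\rho-\tau)^2\geq0$. It gives $q\leq\frac38\|B(3\rho)\|$, so $q^2\leq\frac{27}{64}\kappa^2\rho$. This proves (ii).

The function $\rho\mapsto2\sqrt\rho/(\rho+\tau)$ increases for $\rho<\tau$ and decreases for $\rho>\tau$, so the supremum is attained in $J$. Let $\rho$ be a maximizer and $u$ a top eigenvector of $B(\rho)$. The function $t\mapsto u^\top B(t)u/\sqrt t$ is stationary at $\rho$, which means $q=b/2$. Now (i) gives $\kappa\sqrt\rho=b\leq\gamma$.
\end{proof}

\subsubsection{The rate equation and the Lipschitz estimate}
For $g\neq0$, define the rate $\rho=\rho(g)$ by
\begin{equation}\label{eq:rate}
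\frac{g^\top B(\rho)g}{\rho}+\Big(\frac{\|g\|^2}{\rho}-1\Big)_+^2=1 .
\end{equation}
The left-hand side is $C^1$ in $(g,\rho)$. It tends to $\infty$ as $\rho\to0$ and to $0$ as $\rho\to\infty$, and its $\rho$-derivative is negative wherever its value is positive. So $\rho(g)$ is well defined and $C^1$ on $\RR^n\setminus\{0\}$. Write
\[
r=\|g\|,\qquad u=g/r,\qquad a=r^2/\rho(g),\qquad y(g)=(a-1)_+,\qquad f(g)=\Phi(g,\rho(g)),
\]
and evaluate~\eqref{eq:bpq} at $(u,\rho(g))$. Equation~\eqref{eq:rate} reads $ab+y^2=1$. Therefore
\begin{equation}\label{eq:cases}
\text{either}\quad a\leq1\ \text{ and }\ b=1/a,\qquad\text{or}\quad 1<a\leq2\ \text{ and }\ b=2-a .
\end{equation}
In both cases $a+b\geq2$. Using also $\|f(g)\|^2=ar^2$, $b\leq2\gamma$ and~\eqref{eq:PhiS}, we obtain
\begin{equation}\label{eq:f}
\tfrac12r^2\leq\rho(g)\leq4r^2,\qquad
\lag f(g),S\rag=1-y(g)^2,\qquad
\|f(g)\|^2\geq2\|g\|^2-g^\top B(\rho(g))g .
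\end{equation}

\begin{lemma}\label{lem:f}
Let a dot denote the derivative at $g\neq0$ in a unit direction $\dot g$. Then $\|\dot f\|^2\leq4$ if $\gamma=1$, and $\|\dot f\|^2\leq40$ if $\gamma=2$. Where $a>1$, we also have
\[
\dot a^2\leq\frac{43\gamma^2\kappa^2}{4a^3}.
\]
\end{lemma}

\begin{proof}
Put $c:=b+2y$. By~\eqref{eq:cases}, $c=\max\{a,b\}\geq1$, and either $c=b$ or $c+b=2$. In both cases $2(c-b)+b^2=c^2$. Lemma~\ref{lem:B}(i) gives
\begin{equation}\label{eq:den}
c-q\geq c-b+\frac{b^2+\|p\|^2}{2\gamma}\geq\frac{c^2+\|p\|^2}{2\gamma}.
\end{equation}
The left-hand side of~\eqref{eq:rate} has gradient $\frac{2r}{\rho}(cu+p)$ in $g$ and derivative $-\frac a\rho(c-q)$ in $\rho$. Since $\dot r=\lag u,\dot g\rag$, implicit differentiation yields
\begin{equation}\label{eq:h}
h:=\frac{r\dot\rho}{2\rho}-\dot r=\frac{\lag qu+p,\dot g\rag}{c-q},\qquad\text{so}\qquad h^2\leq\frac{q^2+\|p\|^2}{(c-q)^2}.
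\end{equation}
We have $\dot f(s)=\sqrt2e^{-\rho s}(\dot gg^\top+g\dot g^\top-s\dot\rho\,gg^\top)$. Integrating its squared norm gives
\[
\|\dot f\|^2=\frac{2r^2(1+\dot r^2)}{\rho}-\frac{2r^3\dot r\dot\rho}{\rho^2}+\frac{r^4\dot\rho^2}{2\rho^3}=2a(1+h^2).
\]
By~\eqref{eq:h} and~\eqref{eq:den},
\[
1+h^2\leq2-\frac{2c}{c-q}+\frac{c^2+\|p\|^2}{(c-q)^2}\leq2+\frac{2(\gamma-c)}{c-q}.
\]
If $\gamma=1$, then $c\geq1$ and $q\geq0$ bound the last expression by $2/c$. Thus $\|\dot f\|^2\leq4a/c\leq4$. If $\gamma=2$, then $c-q\geq1/4$ bounds it by $10$, and $\|\dot f\|^2\leq40$.

Finally, $\dot a=-2ah/r$. When $a>1$ we have $c=a$, so Lemma~\ref{lem:B}(ii), \eqref{eq:den} and~\eqref{eq:h} give
\[
\dot a^2=\frac{4ah^2}{\rho}\leq4a\cdot\frac{43\kappa^2}{64}\cdot\frac{4\gamma^2}{a^4}=\frac{43\gamma^2\kappa^2}{4a^3}.\qedhere
\]
\end{proof}

We now add the terms that will make up the deficit $y(g)^2$ in~\eqref{eq:f}. Given $\eta\geq0$ and $z\in\mathcal H$ with $\|z\|\leq1$, define $x=x(g)\geq0$ and $V(g)\in\mathcal H\oplus\RR$ by
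\begin{equation}\label{eq:V}
x^2+\eta x=y(g)^2,\qquad V(g):=\Big(f(g)+\frac{x^2}{\kappa}z,\ \frac{\gamma x}{\kappa}\Big).
\end{equation}

\begin{lemma}\label{lem:V}
For nonzero $g,g'$ we have $\|V(g)-V(g')\|^2\leq K_\gamma\|g-g'\|^2$, where $K_1=20$ and $K_2=600$.
\end{lemma}

\begin{proof}
Since $n\geq2$ and $V$ is continuous on $\RR^n\setminus\{0\}$, we may assume that the segment from $g$ to $g'$ avoids the origin. Traverse it at unit speed. The function $x=\frac12(\sqrt{\eta^2+4y^2}-\eta)$ is $1$-Lipschitz in $y$, and $0\leq x\leq y$. So $V$ is absolutely continuous along the segment, and almost everywhere
\[
\|\dot V\|^2\leq\Big(\|\dot f\|+\frac{2y|\dot y|}{\kappa}\Big)^2+\frac{\gamma^2\dot y^2}{\kappa^2}.
\]
We have $\dot y=0$ almost everywhere on $\{a\leq1\}$, and $\dot y=\dot a$ on $\{a>1\}$. For $\gamma=2$, Lemma~\ref{lem:f} gives the bound $(\sqrt{40}+2\sqrt{43})^2+172<600$. For $\gamma=1$ it gives the bound $4$ when $a\leq1$. When $1<a\leq2$ it gives
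\[
\|\dot V\|^2\leq\psi(a):=4+4\sqrt{43}\,\psi_1(a)+\frac{43}{4}\psi_2(a),\qquad
\psi_1=\frac{a-1}{a^{3/2}},\quad\psi_2=\frac{1+4(a-1)^2}{a^3}.
\]
Here $\psi_1$ increases on $[1,2]$. Since $\psi_2'=-(2a-3)(2a-5)/a^4$, the function $\psi_2$ decreases on $[1,\frac32]$ and increases on $[\frac32,2]$. On $[1,\frac54]$ we have $\psi_1<0.18$ and $\psi_2\leq1$, so $\psi<19.5$. On $[\frac54,\frac32]$ we have $\psi_1<0.28$ and $\psi_2\leq0.64$, so $\psi<18.3$. On $[\frac32,2]$ we have $\psi\leq\psi(2)=4+\sqrt{86}+\frac{215}{32}<20$.
\end{proof}

\subsubsection{A self-consistent choice of the measure}\label{ss:fixed}

\begin{proposition}\label{prop:fixed}
Let $F_1,\dots,F_N\in\RR^n\setminus\{0\}$ satisfy $\sum_im_iF_iF_i^\top\preceq I_n$ and $\sum_im_i\|F_i\|^2=k\geq2$. Suppose that one of the following holds:
\begin{enumerate}
\item[(I)] $\gamma=1$ and $n=k$, so that $\sum_im_iF_iF_i^\top=I_k$;
\item[(II)] $\gamma=2$ and every $F_i$ has nonnegative coordinates.
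\end{enumerate}
Then there are vectors $v_i$ with nonnegative inner products, row sums $1$, trace at least $k$, and $\|v_i-v_j\|^2\leq K_\gamma\|F_i-F_j\|^2$. In case (II) their Gram matrix is completely positive.
\end{proposition}

\begin{proof}
Set
\[
\tau_1:=4\max_i\|F_i\|^2,\qquad \eps:=\frac1{1+M\tau_1}<\frac12,\qquad J:=\Big[\frac\eps2\min_i\|F_i\|^2,\ \tau_1\Big].
\]
Let $\mathcal X=J\times\Sph^{n-1}$ in case (I), and $\mathcal X=J\times(\Sph^{n-1}\cap\RR^n_+)$ in case (II). A \emph{state} consists of rates $\rho_1,\dots,\rho_N\in J$ and a positive measure $\alpha$ on $\mathcal X$ with $0\leq|\alpha|\leq1-\eps$. With the weak$^*$ topology on measures, the states form a compact convex set.

\paragraph{Step 1: The successors of a state.}
Given a state, put
\[
G_i:=\Big(I_n-\int\xi\xi^\top d\alpha\Big)^{1/2}F_i\ \text{ in case (I)},\qquad G_i:=F_i\ \text{ in case (II)}.
\]
Then $\eps\|F_i\|^2\leq\|G_i\|^2\leq\|F_i\|^2$ and $\|G_i-G_j\|\leq\|F_i-F_j\|$. Define
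\[
\sigma:=\alpha+\sum_im_i\|G_i\|^2\,\delta_{(\rho_i,\,G_i/\|G_i\|)} .
\]
This measure satisfies~\eqref{eq:sigma}, with equality in case (I). It determines $B$, $\kappa$, the maps $\rho(\cdot)$, $y(\cdot)$, $f(\cdot)$, and
\begin{equation}\label{eq:S}
S=\sum_im_i\Phi(G_i,\rho_i)+\int\Phi(\xi,\tau)\,d\alpha .
\end{equation}
The numbers $x_i=x(G_i)$ from~\eqref{eq:V} are continuous and nonincreasing in $\eta$. Hence there is a unique $\eta\geq0$ with
\begin{equation}\label{eq:eta}
\kappa^2\eta=\gamma^2\sum_im_ix_i .
\end{equation}
Fix this $\eta$, and put
\[
\theta:=\frac1{\kappa^2}\sum_im_ix_i^2,\qquad
\mathcal M:=\{(\tau,\xi)\in\mathcal X:\ \xi^\top B(\tau)\xi=\kappa\sqrt\tau\}.
\]
The set $\mathcal M$ is nonempty by Lemma~\ref{lem:B}(iii). In case (II) this uses that $B(\tau)\geq0$ has a nonnegative top eigenvector. We call $(\rho_1',\dots,\rho_N',\alpha')$ a \emph{successor} of the state if
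\begin{equation}\label{eq:succ}
\rho_i'=\rho(G_i),\qquad d\alpha'=\theta\kappa\sqrt\tau\,d\omega\quad\text{for some probability measure $\omega$ on $\mathcal M$}.
\end{equation}

\paragraph{Step 2: Some state is its own successor.}
We first check that successors are states. By~\eqref{eq:f}, $\rho_i'\in J$. By Lemma~\ref{lem:B}(iii), $|\alpha'|\leq\gamma\theta$. With $\bar x=\max_ix_i$, equations~\eqref{eq:eta} and~\eqref{eq:V} and the bound $y\leq1$ give
\[
\gamma^2\theta\leq\bar x\eta\leq1-\bar x^2 .
\]
In case (II) it follows that $|\alpha'|\leq\frac12$. In case (I) we have $B(\tau_1)\succeq I_n$, so $\kappa^2\geq1/\tau_1$. Therefore $\theta\leq M\tau_1\bar x^2\leq M\tau_1(1-\theta)$, that is, $\theta\leq1-\eps$.

The successors of a state form a nonempty convex set. The vectors $G_i$ and the measure $\sigma$ depend continuously on the state, and $B(\tau)$ is jointly continuous in the state and $\tau$. Thus $\kappa$, a maximum over $J$, is continuous. So are $\rho(G_i)$ and $\eta$, which are bounded and are the unique solutions of continuous equations, and hence so is $\theta$. Finally, the probability measures on $\mathcal X$ form a compact set, and $\omega$ is carried by $\mathcal M$ exactly when
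\[
\int\big(\kappa\sqrt\tau-\xi^\top B(\tau)\xi\big)\,d\omega=0 .
\]
This is a closed condition on the state and $\omega$. So the successor relation has closed graph, and Theorem~\ref{thm:kfg} provides a state that is its own successor. Fix such a state and its measure $\omega$.

\paragraph{Step 3: Signs, distances and row sums.}
Define
\[
z:=\int\sqrt\tau\,\Phi(\xi,\tau)\,d\omega,\qquad v_i:=V(G_i).
\]
The integrand has norm $1$, so $\|z\|\leq1$, and Lemma~\ref{lem:V} gives the bound on distances. The first component of $v_i$ takes positive semidefinite values and the second is nonnegative, so $\lag v_i,v_j\rag\geq0$. In case (II) these values are also entrywise nonnegative, so the Gram matrix is completely positive.

By~\eqref{eq:succ}, $\Phi(G_i,\rho_i)=f(G_i)$ and $\int\Phi(\xi,\tau)\,d\alpha=\theta\kappa z$. Equations~\eqref{eq:S} and~\eqref{eq:eta} therefore give
\[
\sum_jm_jv_j=(S,\ \kappa\eta/\gamma).
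\]
By~\eqref{eq:PhiS} and the definition of $\mathcal M$, we have $\lag z,S\rag=\kappa$. With~\eqref{eq:f} and~\eqref{eq:V} we conclude that
\[
\sum_jm_j\lag v_i,v_j\rag=1-y(G_i)^2+x_i^2+\eta x_i=1 .
\]

\paragraph{Step 4: The trace.}
Since $\lag f(G_i),z\rag\geq0$, the last inequality of~\eqref{eq:f} gives
\begin{equation}\label{eq:trace}
\sum_im_i\|v_i\|^2\geq2\sum_im_i\|G_i\|^2-Q+\gamma^2\theta,\qquad Q:=\sum_im_iG_i^\top B(\rho_i)G_i .
\end{equation}
For any finite measure $\mu$ on $\mathcal X$, exchanging the two variables shows that
\begin{equation}\label{eq:sym}
\iint\frac{2\tau}{\tau+\tau'}\lag\xi,\xi'\rag^2\,d\mu(\tau,\xi)\,d\mu(\tau',\xi')=\Big\|\int\xi\xi^\top d\mu\Big\|_F^2 .
\end{equation}

In case (I), take $\mu=\sigma$. As $\alpha$ is carried by $\mathcal M$, we get $Q+\int\kappa\sqrt\tau\,d\alpha=k$. Also $\sum_im_i\|G_i\|^2=k-|\alpha|$. By~\eqref{eq:succ}, the right-hand side of~\eqref{eq:trace} equals
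\[
k-\int(2-\kappa\sqrt\tau)\,d\alpha+\theta=k+\theta\int(1-\kappa\sqrt\tau)^2\,d\omega\geq k .
\]

In case (II), take $\mu=\sigma-\alpha$. Using $\sum_im_iF_iF_i^\top\preceq I_n$ and $|\alpha|\leq2\theta$, we get
\[
Q=\Big\|\sum_im_iF_iF_i^\top\Big\|_F^2+\int\sum_im_i\frac{2\rho_i}{\rho_i+\tau}\lag F_i,\xi\rag^2\,d\alpha\leq k+2|\alpha|\leq k+4\theta .
\]
The right-hand side of~\eqref{eq:trace} is $2k-Q+4\theta$, which is again at least $k$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lip}(a) and (b)}]
Part (a) is case (I) of Proposition~\ref{prop:fixed}. For (b), use the same construction with $\alpha=0$ throughout, so that $G_i=F_i$. The continuous map $(\rho_i)\mapsto(\rho(F_i))$ sends $J^N$ to itself and has a fixed point. There the vectors $v_i:=f(F_i)$ satisfy $\sum_im_iv_i=S$, so their row sums are at most $1$ by~\eqref{eq:f}. Their inner products are nonnegative, and their trace is at least $2k-k$ by~\eqref{eq:f} and~\eqref{eq:sym}. Integrating the bound of Lemma~\ref{lem:f} along segments, as in Lemma~\ref{lem:V}, gives $\|v_i-v_j\|\leq2\|F_i-F_j\|$.
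\end{proof}

\subsubsection{Nonnegative coordinates}
Part (c) follows by applying case (II) of Proposition~\ref{prop:fixed} to the vectors in the next lemma.

\begin{lemma}\label{lem:frame}
Under the hypotheses of Theorem~\ref{thm:lip}, there are vectors $\widetilde F_i$ with nonnegative coordinates such that $\|\widetilde F_i\|=\|F_i\|$, $\sum_im_i\widetilde F_i\widetilde F_i^\top\preceq I$, and
\[
\|\widetilde F_i-\widetilde F_j\|^2\leq\big(200\log(3k)+62\big)\|F_i-F_j\|^2 .
\]
\end{lemma}

\begin{proof}
Write $F_i=r_iu_i$ with $r_i=\|F_i\|$, and give index $i$ the weight $\mu_i=m_ir_i^2$. We use the Euclidean pseudometric $d_{ij}:=\|u_iu_i^\top-u_ju_j^\top\|_F/\sqrt2$. Then
\begin{equation}\label{eq:spread}
d_{ij}^2=1-\lag u_i,u_j\rag^2\leq\|u_i-u_j\|^2,\qquad \sum_j\mu_j=k,\qquad \sum_j\mu_j(1-d_{ij}^2)=1 .
\end{equation}
In particular, a closed ball of radius $\frac12$ about an index has weight at most $\frac43$.

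Call $i$ \emph{heavy} if the closed ball of radius $\frac1{10}$ about $i$ has weight greater than $\frac23$. Two heavy indices cannot have $\frac15<d_{ij}\leq\frac25$, since their balls would be disjoint and would lie in the ball of radius $\frac12$ about $i$. So the set $H$ of heavy indices splits into classes $H_1,H_2,\dots$ of diameter at most $\frac15$, at mutual distances greater than $\frac25$.

Put $\vartheta_i:=\frac\pi2(1-5\dist(i,H))_+$, with $\vartheta_i=0$ if $H$ is empty. If $\vartheta_i>0$, exactly one class $H_{l(i)}$ is at distance less than $\frac15$ from $i$. With standard basis vectors $e_0,e_1,\dots$, define
\[
\chi_i:=\cos\vartheta_i\,e_0+\sin\vartheta_i\,e_{l(i)},
\]
where the second term is absent if $\vartheta_i=0$. We claim that $\|\chi_i-\chi_j\|\leq\frac{5\pi}2d_{ij}$. If one of the angles vanishes or $l(i)=l(j)$, this follows from $\|\chi_i-\chi_j\|\leq|\vartheta_i-\vartheta_j|$. Otherwise,
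\[
\|\chi_i-\chi_j\|\leq\vartheta_i+\vartheta_j=\tfrac{5\pi}2\big(\tfrac25-\dist(i,H)-\dist(j,H)\big)\leq\tfrac{5\pi}2d_{ij}.
\]

Let $P:=100\log(3k)$ and $R_{ij}:=e^{-Pd_{ij}^2}\lag\chi_i,\chi_j\rag$. The first factor is the Gram matrix of translates of a Gaussian function, so it is completely positive. Entrywise products preserve complete positivity. Hence $r_ir_jR_{ij}=\lag\widetilde F_i,\widetilde F_j\rag$ for some nonnegative vectors $\widetilde F_i$, and $\|\widetilde F_i\|=r_i$.

We next show that $\sum_jR_{ij}\mu_j\leq1$ for all $i$. If $i$ is not heavy, the sum is at most $\frac23+ke^{-P/100}=1$. If $i$ is heavy, then $\chi_i=e_{l(i)}$, so $R_{ij}\neq0$ forces $d_{ij}<\frac25$. In that range $e^{-Pd_{ij}^2}\leq1-d_{ij}^2$, and~\eqref{eq:spread} applies. The matrix $(\sqrt{m_im_j}\lag\widetilde F_i,\widetilde F_j\rag)$ is similar to $(R_{ij}\mu_j)$, so its eigenvalues are at most $1$. Equivalently, $\sum_im_i\widetilde F_i\widetilde F_i^\top\preceq I$.

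Finally, $1-R_{ij}\leq Pd_{ij}^2+\frac12\|\chi_i-\chi_j\|^2\leq(P+31)\|u_i-u_j\|^2$. The bound on distances follows by comparing
\[
\|\widetilde F_i-\widetilde F_j\|^2=(r_i-r_j)^2+2r_ir_j(1-R_{ij})
\]
with $\|F_i-F_j\|^2=(r_i-r_j)^2+r_ir_j\|u_i-u_j\|^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:transitive} and~\ref{thm:cube}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:transitive}}]
Average $UU^\top$ over the automorphism group of the graph. The result is an invariant matrix $Y$ with $0\preceq Y\preceq I_N$, $Y_{ii}=k/N$ and $\lag L,Y\rag=\Lambda_k$. Write $Y_{ij}=\frac kNc_{ij}$ and define $Z_{ij}:=\frac kNc_{ij}^2$. Then $Z\geq0$ and $\Tr(Z)=k$, and $Z\succeq0$ by the Schur product theorem. By transitivity, all row sums of $Z$ equal $s:=\Tr(Y^2)/k\leq1$. Moreover,
\[
\lag L,Z\rag=\frac{2k}N\sum_{i<j}w_{ij}(1-c_{ij}^2)\leq\frac{4k}N\sum_{i<j}w_{ij}(1-c_{ij})=2\Lambda_k .
\]
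Adding $(1-s)/N$ to every entry makes the row sums $1$ at no cost and does not decrease the trace. Now apply~\eqref{eq:reduce}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:cube}}]
We have $L=\sum_j2j\,\Pi_j$, where $\Pi_j$ projects onto the Walsh functions of degree $j$. Hence $\Lambda_k=2d$, and $\SDP_k\leq4d$ by Theorem~\ref{thm:transitive}.

Let $Z$ be feasible and put $a_j=\lag\Pi_j,Z\rag\geq0$. Then $a_0=1$ and $\sum_{j\geq1}a_j=d$. For $t=d^{-1/2}$, the $(x,y)$ entry of $\sum_j(-t)^j\Pi_j$ is $2^{-d}\prod_l(1-tx_ly_l)\geq0$. Pairing with $Z\geq0$ gives $0\leq1-ta_1+t^2d$, so $a_1\leq2\sqrt d$. Consequently
\[
\lag L,Z\rag\geq2a_1+4(d-a_1)\geq4d-4\sqrt d .
\]

For the last claim we use the logarithmic Sobolev inequality for the uniform measure on the cube~\cite{Gross75}, followed by Jensen's inequality: every nonzero $g\geq0$ satisfies
\[
\E[g\,Lg]\geq\E\Big[g^2\log\frac{g^2}{\E g^2}\Big]\geq\E[g^2]\log\frac{\E g^2}{(\E g)^2}.
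\]
Write a feasible completely positive matrix as $Z=\sum_jg_jg_j^\top$ with nonzero $g_j\geq0$. Put $t_j=N\E g_j^2$ and $s_j=N(\E g_j)^2$. The constraints give $\sum_jt_j=k$ and $\sum_js_j=1$. By the log-sum inequality,
\[
\lag L,Z\rag\geq\sum_jt_j\log\frac{t_j}{s_j}\geq k\log k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barbell}}

\begin{proof}
Call the cliques $\Gamma_1,\Gamma_2$, and label the path $0,1,\dots,\ell$ with $0\in\Gamma_1$ and $\ell\in\Gamma_2$. Here $\Lambda_k$ is the second eigenvalue of the barbell. The test vector that equals $-1$ on $\Gamma_1$, equals $1$ on $\Gamma_2$, and is linear along the path shows that $n\Lambda_k\leq2/\ell$.

Let $Z$ be optimal for $\SDP_k^{\leq}$, and write $Z_{ij}=\lag v_i,v_j\rag/n$. Cutting one edge of the path shows that
\[
\mathcal E:=n\lag L,Z\rag=\sum_{i<j}w_{ij}\|v_i-v_j\|^2\leq2 .
\]
Let $c_l$ be the mean of the $v_i$ over $\Gamma_l$. The edges of $\Gamma_l$ contribute $n\sum_{i\in\Gamma_l}\|v_i-c_l\|^2$ to $\mathcal E$, so
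\begin{equation}\label{eq:var}
\sum_{l=1}^2\sum_{i\in\Gamma_l}\|v_i-c_l\|^2\leq\frac2n .
\end{equation}
Each isolated vertex contributes at most $1$ to $\Tr(Z)$. Hence
\begin{equation}\label{eq:btrace}
\|c_1\|^2+\|c_2\|^2+\frac1n\sum_{j=1}^{\ell-1}\|v_j\|^2\geq2-\frac2{n^2}.
\end{equation}
Averaging the row constraints over $\Gamma_l$ gives
\begin{equation}\label{eq:brow}
\|c_l\|^2+\lag c_1,c_2\rag+\frac1n\sum_{j=1}^{\ell-1}\lag c_l,v_j\rag\leq1,\qquad l=1,2 .
\end{equation}
All terms in~\eqref{eq:brow} are nonnegative, so $\|c_l\|\leq1$. By~\eqref{eq:var} and $\mathcal E\leq2$, the vectors $v_0,\dots,v_\ell$ stay bounded as $n\to\infty$. Combining~\eqref{eq:btrace} with~\eqref{eq:brow} yields
\begin{equation}\label{eq:bkey}
2n\lag c_1,c_2\rag+\sum_{j=1}^{\ell-1}\lag v_j,c_1+c_2\rag\leq\sum_{j=1}^{\ell-1}\|v_j\|^2+\frac2n .
\end{equation}

Pass to a subsequence along which $\mathcal E$ tends to its lower limit and the Gram matrix of $c_1,c_2,v_0,\dots,v_\ell$ converges. We keep the same names for vectors realizing the limit. By~\eqref{eq:var}--\eqref{eq:brow}, the vectors $v_0=c_1$ and $v_\ell=c_2$ are orthonormal. Put $y_j:=v_j-\frac12(c_1+c_2)$. Then $y_\ell=-y_0$, and
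\[
\|y_j\|^2=\|v_j\|^2-\lag v_j,c_1+c_2\rag+\tfrac12 .
\]
Thus~\eqref{eq:bkey} implies $\sum_{j=1}^\ell\|y_j\|^2\geq\ell/2$. The rule $y_{j+\ell}=-y_j$ extends these vectors to a sequence with mean zero on the cycle of length $2\ell$, whose second Laplacian eigenvalue is $4\sin^2(\frac\pi{2\ell})$. Therefore
\[
\liminf_{n\to\infty}\mathcal E\geq\sum_{j=1}^\ell\|y_j-y_{j-1}\|^2\geq2\ell\sin^2\Big(\frac\pi{2\ell}\Big).
\]
Dividing by $n\Lambda_k\leq2/\ell$ completes the proof.
\end{proof}

\end{document}
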